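# On the Separation of Condition Numbers in Min-Max Problems with Relative Error in Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, strongly-convex-strongly-concave problems with bilinear coupling are solved in $O((\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})\ln\frac1\varepsilon)$ oracle calls, so the three condition numbers are separated. We show that a relative error $\alpha$ in the gradient destroys this separation. If $L_{xy}\ge\max\{\sqrt{\mu_x\mu_y},\alpha\mu_x\}$, every deterministic or randomized method that sees only inexact gradients needs
$$\Omega\Big(\sqrt{\tfrac{\alpha L_xL_{xy}}{\mu_x\mu_y}}\,\ln\tfrac1\varepsilon\Big)$$
calls on high-dimensional quadratics. In particular, when $\mu_x=\mu_y=\mu$, $L_y\le L_x=L$ and $L_{xy}=\sqrt{\mu L}$, no method keeps the accelerated rate for $\alpha\gg\sqrt{\mu/L}$, although this is possible in minimization. We also give a method that attains the lower bound up to logarithms. For $\mu_x=\mu_y$ it does so whenever $L_y=O(\mu_y+\alpha^2L_x)$ and $\alpha^2(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})$ is below an absolute constant. Finally, we prove that the known error tolerance $\mu/(\sqrt2L)$ of alternating gradient descent-ascent with equal constant steps is exact.

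## 1 Introduction

When a gradient is quantized, stored with a shared exponent, or produced by an inner solver, its error is typically proportional to the norm of the whole vector. This is Polyak's relative error model [2]. In a saddle point problem (SPP)
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)\tag{1}$$
the gradient has two blocks, and they share one error budget. A large partial gradient in $x$ can therefore conceal a small partial gradient in $y$. This paper measures the cost of that effect.

**Related works on relative error.** Let $\kappa=L/\mu$. Vasin et al. [1] gave a single-loop accelerated method for minimization that keeps the complexity $O(\sqrt\kappa\ln\frac1\varepsilon)$ for $\alpha\lesssim\kappa^{-1/2}$. They also started the study of SPPs in this model:

- Simultaneous gradient descent-ascent (Sim-GDA) has the exact threshold $1/\kappa$.
- The alternating version (Alt-GDA) has a threshold between $1/(\sqrt2\kappa)$ and $1/\kappa$.
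- The extragradient method keeps its rate for $\alpha\lesssim\kappa^{-1/2}$.

For minimization, the admissible level was later raised to $\kappa^{-1/4}$ [3, 4]. The closest lower bound is due to Vasin and Gasnikov [5]. It gives the order $\kappa^{\pi/(2\pi-2\arcsin\alpha)}$ for linear-span methods, which is still $O(\sqrt\kappa)$ when $\alpha=O(1/\ln\kappa)$. We know of no earlier lower bound for general methods on these convex classes in which a polynomially small error causes a polynomial slowdown.

**Min-max optimization with separated constants.** Give each block its own constants, as in Assumption 1 below, and put
$$\kappa_x=\frac{L_x}{\mu_x},\quad\kappa_y=\frac{L_y}{\mu_y},\quad\kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},$$
$$N_0=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy},\qquad N_1=(\kappa_x\kappa_y)^{1/4}\kappa_{xy}^{1/2}.$$
With exact gradients, $\Omega(N_0\ln\frac1\varepsilon)$ calls are necessary [6, 7], and this many suffice for bilinear coupling [8–10]. For general coupling, the method of Wang and Li [11] needs $\widetilde O(N_0+N_1)$ calls after the variables are rescaled; see [12] for recent work on that case.

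Sim-GDA has the separated complexity $\widetilde O(\kappa_x+\kappa_y+\kappa_{xy}^2)$ [13]. When extending that analysis to inexact gradients, the authors of [1, Section 3] raised the possibility that separation requires a smaller $\alpha$. We study this question for the optimal bound $N_0$ and for all methods.

**Contributions.** *Lower bound.* Relative error adds a fourth term to $N_0$ (Theorem 3). The term equals $\sqrt{\alpha L_xL_{xy}/(\mu_x\mu_y)}$ until it reaches the product $\sqrt{\kappa_x(\kappa_y+\kappa_{xy}^2)}$. The bound holds for $\kappa_{xy}\ge1$, every $\alpha\in(0,1)$, and randomized methods in high dimension.

*Upper bound.* For general coupling and a range of $\alpha$, we attain the exact-gradient bound of [11] plus this term, up to logarithms (Theorem 5). In that range the complexity is thus determined unless $N_1$ dominates.

*Alt-GDA.* A four-dimensional example closes the factor $\sqrt2$ left open in [1] (Theorem 6).

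**Paper organization.** Section 2 states the lower bound, Section 3 presents the method, and Section 4 treats Alt-GDA. All proofs are in the appendices.

## 2 Lower Bound for Saddle Point Problems

All norms are Euclidean. We use the function class and the error model of [1].

**Assumption 1.** The function $f$ is differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$. The map $\nabla_xf$ is $L_x$-Lipschitz in $x$ and $L_{xy}$-Lipschitz in $y$. The map $\nabla_yf$ is $L_y$-Lipschitz in $y$ and $L_{xy}$-Lipschitz in $x$.

**Assumption 2 (Relative noise).** A call at $z=(x,y)$ returns $\widetilde\nabla f(z)=(\widetilde\nabla_xf(z),\widetilde\nabla_yf(z))$ with
$$\|\widetilde\nabla f(z)-\nabla f(z)\|\le\alpha\|\nabla f(z)\|.$$

A *method* knows $\alpha$, the five constants and a starting point $z^0$. Its queries and its output are arbitrary measurable functions of the earlier answers and a random seed. As in [1], it receives no function values. With $z^*=(x^*,y^*)$ the saddle point, accuracy is measured by
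$$D(z)^2=\mu_x\|x-x^*\|^2+\mu_y\|y-y^*\|^2.$$
Define
$$N_\alpha^x=\min\left\{\sqrt{\frac{\alpha L_xL_{xy}}{\mu_x\mu_y}},\ \sqrt{\kappa_x(\kappa_y+\kappa_{xy}^2)}\right\},$$
and define $N_\alpha^y$ by exchanging $x$ and $y$. The first entry is the minimum whenever $\alpha\mu_x\le L_{xy}$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa_{xy}\ge1$, $\alpha\in(0,1)$, $0<\varepsilon\le10^{-4}$ and*
$$N\le c_0\,(N_0+N_\alpha^x+N_\alpha^y)\ln\frac1\varepsilon.$$
*Let $d_x=d_y$ be large enough in terms of these parameters. For every method making $N$ calls, there are a quadratic $f$ satisfying Assumption 1 and a fixed map $\widetilde\nabla f$ satisfying Assumption 2 such that the output $z$ has $D(z)>\varepsilon D(z^0)$ with probability at least $3/4$.*

The proof is in Appendix A. For equal strong convexity constants, the theorem reads as follows.

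**Corollary 4.** *Let $\mu_x=\mu_y=\mu$, $L_y\le L_x=L$ and $L_{xy}\ge\mu$. In the setting of Theorem 3, every method needs*
$$\Omega\left(\Big(\sqrt{\frac L\mu}+\frac{L_{xy}}\mu+\frac{\sqrt{\alpha LL_{xy}}}\mu\Big)\ln\frac1\varepsilon\right)\tag{2}$$
*calls. Hence the separated complexity $O(N_0\ln\frac1\varepsilon)$ is possible only if*
$$\alpha=O\Big(\frac\mu{L_{xy}}+\frac{L_{xy}}L\Big).$$

**Remark 1.** Take $L_{xy}=\sqrt{\mu L}$, so that $N_0\asymp\sqrt\kappa$. Each ingredient of this problem, taken alone, is solved at the rate $\sqrt\kappa$ for $\alpha\lesssim\kappa^{-1/4}$. For the uncoupled problem this follows from [3, 4]. For the coupling alone ($L_x=L_y=\mu$) it follows from the extragradient theorem of [1].

Together they are less robust. If $\alpha\asymp\kappa^{-1/2+\tau}$ with $0\le\tau\le\frac12$, then (2) is
$$\Omega\big(\kappa^{1/2+\tau/2}\ln\tfrac1\varepsilon\big).$$
So the level $\sqrt{\mu/L}$ of [1], which has been surpassed for minimization, cannot be surpassed for accelerated min-max optimization.

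**Remark 2.** The dual variables of the hard function form a chain of Nesterov's type [14]. Each link passes through a path of $T$ primal variables with free ends. The constant vector on this path has the smallest possible curvature, so at the solution the path transmits the coupling at full strength.

Until a method discovers the last vertex, however, that vertex is pinned at zero and the path is stiff. The signal reaching the next dual variable is then a small multiple of the primal gradient, and the error erases it. Each link thus costs about $T$ calls instead of one.

Inner chains were used for nonconvex min-max problems in [15, 16], and the random embedding follows [17, 18]. The new element is the delay produced by the free path and the error together.

## 3 A Method with the Optimal Error Term

We use the nested structure of the Proximal Best Response method of Wang and Li [11]. Their analysis solves the subproblems to high accuracy. Here that is impossible, because the error is proportional to $\|\nabla f\|$, which does not vanish at the solution of a regularized subproblem.

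All accelerated loops use Algorithm 1. It calls a procedure Step that maps a point $p$ to a new point and a direction. Its analysis uses a relative criterion in the spirit of Monteiro and Svaiter [19]. For plain gradient steps it recovers the tolerance $\kappa^{-1/4}$ of [3, 4].

> **Algorithm 1.** $\mathrm{ACC}(\mu,\beta,x^0,\mathrm{Step})$
>
> 1. Set $\tau=\sqrt{\mu/\beta}$, $w^0=x^0$, $n_1=\lceil120\tau^{-1}\ln\frac1\alpha\rceil$, $n_2=\lceil\tau^{-1}\rceil$.
> 2. For $k=0,\dots,n_1+n_2-1$:
>    - $\bar w^k=(1-\frac\tau2)w^k+\frac\tau2x^k$ and $p^k=(1-\tau)x^k+\tau\bar w^k$;
>    - $(x^{k+1},v^k)=\mathrm{Step}(p^k)$ and $w^{k+1}=\bar w^k-\frac\tau\mu v^k$.
> 3. Select the step $k\ge n_1$ with the smallest $\|v^k\|$ and output $x^{k+1}$.

Let $\sigma$ be a small absolute constant, fixed in Appendix B. Set
$$t=\max\left\{\frac\alpha\sigma,\ \frac{\mu_y}{L_{xy}},\ \min\Big\{\sqrt{\tfrac{L_y}{L_x}},\tfrac{L_{xy}}{\mu_x}\Big\}\right\},\qquad a=\frac{L_{xy}}{\sigma t},\qquad b=\frac{tL_{xy}}\sigma.\tag{3}$$
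The weights $a$ and $b$ regularize $x$ and $y$. The error forces $t\gtrsim\alpha$, and this constraint produces the new term.

> **Algorithm 2.** One stage, started from $(x^0,y^0)$
>
> **Alt**$(\bar x,\bar y)$. Start from $(x,y)=(\bar x,\bar y)$, repeat the following sweep $\lceil10\ln\frac1\alpha\rceil$ times, and return $(x,y)$.
> - $x\leftarrow\mathrm{ACC}(a,6(L_x+a),\bar x,\cdot)$. The step has $v=\widetilde\nabla_xf(p,y)+a(p-\bar x)$ and new point $p-v/(L_x+a)$.
> - $y\leftarrow\mathrm{ACC}(b,6(L_y+b),\bar y,\cdot)$. The step has $v=-\widetilde\nabla_yf(x,p)+b(p-\bar y)$ and new point $p-v/(L_y+b)$.
>
> **Inner**$(\bar y)$. Run $\mathrm{ACC}(\mu_x,6a,x^0,\cdot)$. The step computes $(x,y)=\mathrm{Alt}(p,\bar y)$ and has $v=\widetilde\nabla_xf(x,y)$ and new point $x$. Return the pair $(x,y)$ of the selected step.
>
> **Main.** Compute $y^+=\mathrm{ACC}(\mu_y/2,12b,y^0,\cdot)$. The step computes $(x,y)=\mathrm{Inner}(p)$ and has $v=-\widetilde\nabla_yf(x,y)$ and new point $p-v/b$. Output $(x^+,y^+)$, where $x^+$ is the first component of $\mathrm{Inner}(y^+)$.

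**Theorem 5.** *There is an absolute constant $c_1>0$ with the following property. Let Assumptions 1 and 2 hold with $\mu_y\le\mu_x$, $L_y\le L_x$, $\kappa_{xy}\ge1$, $0<\alpha\mu_x\le L_{xy}$ and $\alpha^2N_0\le c_1$. For $\varepsilon\in(0,1)$, repeated stages of Algorithm 2 find $z$ with $D(z)\le\varepsilon D(z^0)$ in*
$$O\left((N_0+N_1+N_\alpha^x)\,\ln^3\frac1\alpha\,\ln\frac1{\alpha\varepsilon}\right)$$
*calls.*

The proof is in Appendix B. A very small error can always be treated as a larger admissible one, which keeps the logarithms bounded as $\alpha\to0$.

**Remark 3.** We have $N_1\le\kappa_y^{1/4}N_0$. Under the hypotheses of Theorem 5, we also have $N_1\le N_\alpha^x$ when $L_y\le\alpha^2L_x$. Thus Theorems 3 and 5 match up to logarithms whenever $L_y=O(\mu_y+\alpha^2L_x)$.

For example, take Remark 1 with $L_y=O(\mu)$. Up to logarithms, the complexity is $\sqrt\kappa$ for $\alpha\le\kappa^{-1/2}$. It then grows as $\sqrt\alpha\,\kappa^{3/4}$ and reaches $\kappa^{5/8}$ when $\alpha$ is a small multiple of $\kappa^{-1/4}$.

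We do not prove that Theorem 3 is tight outside the hypotheses of Theorem 5, or when $N_1$ dominates, as can happen for $L_x=L_y$.

## 4 Alternating Gradient Descent-Ascent

Inexact Alt-GDA with step $\eta>0$ is
$$x^{k+1}=x^k-\eta\widetilde\nabla_xf(x^k,y^k),\qquad y^{k+1}=y^k+\eta\widetilde\nabla_yf(x^{k+1},y^k).$$
Suppose that $(\nabla_xf,-\nabla_yf)$ is $\mu$-strongly monotone and $L$-Lipschitz. By [1, Section 3], a suitable $\eta$ gives linear convergence for $\alpha<\mu/(\sqrt2L)$, and no $\eta$ guarantees it for $\alpha\ge\mu/L$. The smaller value is the true threshold, because each of the two calls can spend its whole error on the block being updated.

**Theorem 6.** *Let $0<\mu<L$ and $\alpha\ge\mu/(\sqrt2L)$. There is a quadratic $f$ in this class, with $d_x=d_y=2$, such that for every $\eta>0$ Inexact Alt-GDA fails to converge to $z^*$ for some starting point and some fixed map $\widetilde\nabla f$ satisfying Assumption 2.*

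The proof is in Appendix C.

## Appendix A. Missing Proofs for Section 2

Translate so that $z^0=0$, and write $f(x,y)=F(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y)$. We work with $F$. Its strong convexity and concavity constants are $1$, its Lipschitz constants are $\kappa_x$, $\kappa_y$ and $\chi:=\kappa_{xy}$, and $D$ becomes the Euclidean distance to the saddle point. Put
$$\theta=\frac\alpha2\sqrt{\mu_x/\mu_y}.$$
Each of the following errors in $\nabla F$ corresponds to an error of at most $\frac\alpha2\|\nabla f\|$ in $\nabla f$:

- **(E1)** an error in $\nabla_yF$ alone, of norm at most $\theta\|\nabla_xF\|$;
- **(E2)** any error of norm at most $\frac\alpha2\sqrt{\min\{\mu_x,\mu_y\}/\max\{\mu_x,\mu_y\}}\,\|\nabla F\|$.

### A.1 One link

Let $s=(\kappa_x-1)/4$, let $m\ge1$ be an integer, and put $T=2m$. Let $K$ be the Laplacian of the path on $T$ vertices, so that $\langle x,Kx\rangle=\sum_{i<T}(x_i-x_{i+1})^2$. Put $P=I+sK$. Then $I\preceq P\preceq\kappa_xI$. Let $v\in\mathbb R^T$ be the unit vector whose first $m$ entries equal $m^{-1/2}$.

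**Lemma 7.** *We have $\langle v,P^{-1}v\rangle\ge\frac12$. If $T^2\le s$, $x_T=0$, $t\in\mathbb R$ and $r=Px+tv$, then*
$$\|x\|\le\frac{2T^2}s\|r\|,\qquad|t|\le5\|r\|.$$

*Proof.* The unit vector $e=T^{-1/2}(1,\dots,1)$ satisfies $Pe=e$ and $\langle e,v\rangle=1/\sqrt2$. This gives the first claim. It also gives $\langle e,r\rangle=\langle e,x\rangle+t/\sqrt2$, so $|t|\le\sqrt2(\|r\|+\|x\|)$.

Since $x_T=0$, Cauchy–Schwarz gives $x_i^2\le(T-i)\langle x,Kx\rangle$, and hence $\|x\|^2\le\frac{T^2}2\langle x,Kx\rangle$. Using $\langle x,Px\rangle\le\|x\|(\|r\|+|t|)$, we obtain
$$\Big(1+\frac{2s}{T^2}\Big)\|x\|\le\|r\|+|t|\le(1+\sqrt2)\|r\|+\sqrt2\|x\|.$$
As $s\ge T^2$, this yields $\frac{3s}{2T^2}\|x\|\le(1+\sqrt2)\|r\|$. Both bounds follow. ∎

We also allow $m=0$, by which we mean $T=1$ and $P=v=1$.

### A.2 The chain

Let $0\le w\le(\kappa_y-1)/4$. For $x=(x^1,\dots,x^n)\in(\mathbb R^T)^n$ and $y\in\mathbb R^n$, with $y_{n+1}:=0$, define
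$$F(x,y)=y_1+\sum_{k=1}^n\Big[\tfrac12\langle x^k,Px^k\rangle+\tfrac\chi2(y_k-y_{k+1})\langle v,x^k\rangle-\tfrac w2(y_k-y_{k+1})^2-\tfrac12y_k^2\Big].$$
The difference operator has norm at most $2$, so $F$ has the required constants. Put $J_0=0$ and $J_k=\frac\chi2\langle v,x^k\rangle-w(y_k-y_{k+1})$. Then
$$r^k:=\nabla_{x^k}F=Px^k+\tfrac\chi2(y_k-y_{k+1})v,\qquad\partial_{y_k}F=J_k-J_{k-1}-y_k+\mathbf 1_{k=1}.$$
Call $(m,w)$ *admissible* if $m=0$, or if
$$T^2\le s\quad\text{and}\quad\frac{\chi T^2}s+\frac{10w}\chi\le\theta.\tag{4}$$

Split the coordinates $(x^k,y_k)$ of link $k$ into $m+1$ groups. For $m\ge1$, the first group is $\{y_k,x_1^k,\dots,x_m^k\}$, and it is followed by the singletons $x_{m+1}^k,\dots,x_T^k$. For $m=0$ there is one group. List the groups link by link. Let $E_j$ be the span of the first $j$ groups, with $E_0=\{0\}$, and let $\Pi_j$ be the orthogonal projector onto $E_j$.

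**Lemma 8.** *If $(m,w)$ is admissible, there is an affine map $\widetilde\nabla F$ with an error of type (E1) such that $\widetilde\nabla F(E_j)\subseteq E_{j+1}$ for all $j$.*

*Proof.* For $m=0$ the exact gradient works, so let $m\ge1$. By Lemma 7, the linear map $(x,t)\mapsto r=Px+tv$ is injective on $\{x_T=0\}\times\mathbb R$, hence bijective onto $\mathbb R^T$. On this space, Lemma 7 and (4) give
$$\Big|\frac\chi2\langle v,x\rangle-\frac{2w}\chi t\Big|\le\theta\|r\|.$$
Therefore there is $u\in\mathbb R^T$ with $\|u\|\le\theta$ such that
$$J_k=\langle u,r^k\rangle\quad\text{whenever }x_T^k=0.\tag{5}$$
Define $\widetilde\nabla F$ by adding $\langle u,r^k\rangle$ to $\partial_{y_{k+1}}F$ for each $1\le k<n$. The squared error is at most $\theta^2\sum_k\|r^k\|^2=\theta^2\|\nabla_xF\|^2$.

At the origin, only the $y_1$ component of $\widetilde\nabla F$ is nonzero. Now take a point of $E_j$, where group $j$ belongs to link $k$. Beyond link $k$, only the $y_{k+1}$ component can be nonzero, and it equals $-J_k+\langle u,r^k\rangle$.

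If group $j$ is the last group of link $k$, then $y_{k+1}$ belongs to group $j+1$, and we are done. Otherwise $x_T^k=0$, and this component vanishes by (5). Moreover, $P$ is tridiagonal and $v$ is supported in the first group, so $r^k$ reaches at most group $j+1$. ∎

**Lemma 9.** *Let $\xi^*=(x^*,y^*)$ be the saddle point of $F$, and let $W=w+\frac{\chi^2}4\langle v,P^{-1}v\rangle$. Then $W\ge w+\chi^2/8$. For fixed $N$ and all large $n$,*
$$\rho:=\|(I-\Pi_N)\xi^*\|\ge\tfrac12e^{-j/\sqrt W}\|\xi^*\|,\qquad j=\Big\lceil\frac N{m+1}\Big\rceil.$$

*Proof.* The bound on $W$ follows from $\langle v,P^{-1}v\rangle\ge\frac12$. At the saddle point, $x^k=-\frac\chi2(y_k-y_{k+1})P^{-1}v$. Since $P^{-2}\preceq P^{-1}$,
$$\|x^*\|^2\le W\sum_k(y_k^*-y_{k+1}^*)^2.$$
The equations in $y$ for $2\le k\le n$ become $W(2y_k-y_{k-1}-y_{k+1})+y_k=0$. So $y_k^*$ is a nonzero multiple of $q^k-q^{2n+2-k}$, where $q\in(0,1)$ solves $W(1-q)^2=q$. Note that $\ln\frac1q\le q^{-1/2}-q^{1/2}=W^{-1/2}$.

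As $n\to\infty$, the sequence $(q^k-q^{2n+2-k})_{k\le n}$ tends to $(q^k)$ in $\ell_2$. Hence
$$\limsup\frac{\|x^*\|^2}{\|y^*\|^2}\le q<1,\qquad\frac{\sum_{k>j}(y_k^*)^2}{\|y^*\|^2}\to q^{2j}.$$
The coordinates $y_k$ with $k>j$ lie outside $E_N$, and the claim follows. ∎

### A.3 Arbitrary methods

**Lemma 10.** *Let $(m,w)$ be admissible, $\chi\ge1$ and $\varepsilon\le10^{-4}$. The conclusion of Theorem 3 holds for every $N\le\frac12(m+1)\sqrt W\ln\frac1\varepsilon$.*

*Proof.* Fix $n>N$ as in Lemma 9. Let $U\in\mathbb R^{d\times nT}$ and $V\in\mathbb R^{d\times n}$ be independent, uniformly random matrices with orthonormal columns. Put $Q=\operatorname{diag}(U,V)$ and
$$F_Q(x,y)=F(U^\top x,V^\top y)+\tfrac12\|(I-UU^\top)x\|^2-\tfrac12\|(I-VV^\top)y\|^2.$$
This function has the required constants, and its saddle point is $z^*=Q\xi^*$. Its operator $g=(\nabla_xF_Q,-\nabla_yF_Q)$ is
$$g(z)=z+Qh(Q^\top z),\qquad h(\xi)=(\nabla_xF,-\nabla_yF)(\xi)-\xi.$$
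Define $\tilde h$ in the same way from $\widetilde\nabla F$. Then $\tilde h(E_j)\subseteq E_{j+1}$, and $z+Q\tilde h(Q^\top z)$ differs from $g(z)$ by an error of type (E1).

*The oracle.* For a small $\nu>0$, call $z$ *$i$-confined* if $\|(I-\Pi_i)Q^\top z\|\le\nu\|z\|$. If this holds for some $i\le N$, take the least such $i$ and answer
$$z+Q\tilde h(\Pi_iQ^\top z).\tag{6}$$
At all other points answer $g(z)$.

If $z$ is $i$-confined for some $i\le N$, then
$$\rho\le\|z-z^*\|+\nu\|z\|\le(1+\nu)\|z-z^*\|+\nu\|\xi^*\|.$$
For $\nu\le\rho/(4\|\xi^*\|)$ this gives
$$\|z-z^*\|\ge\rho/2.\tag{7}$$
Strong monotonicity gives $\|z-z^*\|\le\|g(z)\|$, so $\|z\|\le(1+2\|\xi^*\|/\rho)\|g(z)\|$. Inserting $\Pi_i$ in (6) changes the answer by at most $\operatorname{Lip}(\tilde h)\,\nu\|z\|$. For small $\nu$, independent of $d$ and $Q$, this is an error of type (E2). Thus the oracle is a fixed map that satisfies Assumption 2 everywhere.

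*The run.* Fix a sequence $(i_1,\dots,i_N)$ with $0\le i_l\le l-1$. Consider the auxiliary run in which call $l$ is answered by (6) with $i=i_l$. Let $z_1,\dots,z_N$ be its queries and $z_{N+1}$ its output. By induction, $z_l$ depends only on the seed and on the columns of $Q$ that correspond to $E_{l-1}$.

Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-p$, where $p=n(T+1)$. By Markov's inequality, $z_l$ fails to be $(l-1)$-confined with probability at most $p/(\nu^2(d-p))$. There are $(N+1)!$ pairs of a sequence and an index $l$. For large $d$, with probability at least $3/4$ no failure occurs in any auxiliary run.

On this event, induction on $l$ shows that the true run coincides with one of the auxiliary runs. Its output therefore satisfies (7). By Fubini's theorem, for some fixed $Q$ this happens with probability at least $3/4$ over the seed.

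Finally, $W\ge\frac18$ gives $j/\sqrt W\le\frac12\ln\frac1\varepsilon+\sqrt8$. Hence
$$\rho/2\ge\tfrac14e^{-\sqrt8}\sqrt\varepsilon\,\|z^*\|>\varepsilon\|z^*\|.\qquad∎$$

*Proof of Theorem 3.* Put
$$\lambda=\min\{1,\theta/\chi\},\qquad m=\big\lfloor\sqrt{s\lambda/8}\big\rfloor,\qquad w=\min\Big\{\frac{\kappa_y-1}4,\frac{\theta\chi}{20}\Big\}.$$
If $m\ge1$, then $T^2\le s\lambda/2$, so (4) holds. In all cases,
$$(m+1)^2\ge\max\{1,(\kappa_x-1)\lambda/32\}\ge\kappa_x\lambda/33.$$
Since $\chi\ge1$,
$$\frac{\kappa_y-1}4+\frac{\chi^2}8\ge\frac{\kappa_y+\chi^2}{16}.\tag{8}$$
If $\theta\le\chi$, then $\lambda W\ge\theta\chi/8$. Otherwise $\lambda=1$, and (8) gives $W\ge\frac1{20}\min\{\theta\chi,\kappa_y+\chi^2\}$. Because $\theta\chi=\alpha L_{xy}/(2\mu_y)$, in both cases
$$(m+1)^2W\ge(N_\alpha^x)^2/1320.$$

The pair $m=0$, $w=(\kappa_y-1)/4$ is also admissible, and for it $W\ge(\kappa_y+\chi^2)/16$ by (8). Exchanging the two players gives two more instances, which yield $N_\alpha^y$ and $\sqrt{\kappa_x+\chi^2}$. Apply Lemma 10 to the best of the four. ∎

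## Appendix B. Missing Proofs for Section 3

In this appendix, $C$ and $\lesssim$ denote absolute constants that do not depend on $\sigma$. We take $\sigma$ small enough for the finitely many absorptions below, and set $c_1=\sigma^3$.

The hypotheses of Theorem 5 give $\alpha\le\sigma$ and $t\le\min\{1,L_{xy}/(\sigma\mu_x)\}$. So (3) implies
$$a\ge\mu_x,\quad\mu_y\le b\le a,\quad L_{xy}=\sigma\sqrt{ab},\quad\alpha\sqrt{a/b}\le\sigma,\quad\alpha L_{xy}\le\sigma^2b.\tag{9}$$
Also $\sqrt{a/\mu_x}\sqrt{b/\mu_y}=\kappa_{xy}/\sigma$ and $b/\mu_x\le\kappa_{xy}/\sigma$. Hence
$$\max\Big\{\sqrt{\kappa_x},\ \sqrt{\kappa_y},\ \kappa_{xy},\ \sqrt{\tfrac a{\mu_x}},\ \sqrt{\tfrac b{\mu_y}},\ \tfrac b{\mu_x}\Big\}\le\frac{N_0}\sigma\le\frac{\sigma^2}{\alpha^2}.\tag{10}$$

### B.1 The accelerated loop

**Lemma 11.** *Let $\varphi$ be $\mu$-strongly convex, let $\delta=\varphi-\min\varphi$, and let $\beta\ge\mu$ and $\Delta\ge0$. Suppose that whenever $\mathrm{Step}(p)$ returns $(x,v)$, there are a vector $g$ and a number $E$ with*
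$$\varphi(x)\le\varphi(u)+\langle g,p-u\rangle-\frac3\beta\|g\|^2+E\quad\text{for all }u,\tag{11}$$
$$E+\frac6{\beta\tau}\|v-g\|^2\le\frac{\|g\|^2}\beta+\frac\tau8\delta(x)+\Delta.\tag{12}$$
*Then the pair $(x,v)$ selected by Algorithm 1 satisfies*
$$\delta(x)+\frac{\|v\|^2}{\beta\tau}\lesssim\alpha^{30}\delta(x^0)+\frac\Delta\tau.$$

*Proof.* We use
$$\langle g-v,p-u\rangle\le\frac{\beta\tau}{16}\|p-u\|^2+\frac4{\beta\tau}\|v-g\|^2,\qquad\|v\|^2\le2\|g\|^2+2\|v-g\|^2.$$
Together with (11), (12) and $\tau\le1$, these give
$$\Big(1-\frac\tau8\Big)\delta(x^{k+1})\le\delta(u)+\langle v^k,p^k-u\rangle-\frac{\|v^k\|^2}\beta+\frac{\beta\tau}{16}\|p^k-u\|^2+\Delta.$$
Let $x_\varphi$ be the minimizer and take $u=(1-\tau)x^k+\tau x_\varphi$. Then $\delta(u)\le(1-\tau)\delta(x^k)$ and $p^k-u=\tau(\bar w^k-x_\varphi)$. Write $S=\frac\mu2\|\bar w^k-x_\varphi\|^2$. We have
$$\frac\mu2\|w^{k+1}-x_\varphi\|^2=S-\langle v^k,p^k-u\rangle+\frac{\|v^k\|^2}{2\beta},$$
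$$S\le\Big(1-\frac\tau2\Big)\frac\mu2\|w^k-x_\varphi\|^2+\frac\tau2\delta(x^k).$$
So $V_k=\delta(x^k)+\frac\mu2\|w^k-x_\varphi\|^2$ satisfies
$$\Big(1-\frac\tau8\Big)V_{k+1}+\frac{\|v^k\|^2}{2\beta}\le(1-\tau)\delta(x^k)+\Big(1+\frac\tau8\Big)S+\Delta\le\Big(1-\frac{3\tau}8\Big)V_k+\Delta.$$
Therefore
$$V_{k+1}+\frac{\|v^k\|^2}{2\beta}\le\Big(1-\frac\tau4\Big)V_k+2\Delta.$$
Since $V_0\le2\delta(x^0)$, we get $V_k\le2\alpha^{30}\delta(x^0)+8\Delta/\tau$ for all $k\ge n_1$. Summing over the last $n_2$ steps shows that the selected step has $\|v\|^2/(2\beta)\le\tau V_{n_1}+2\Delta$. ∎

### B.2 The procedure Alt

Fix $(\bar x,\bar y)$ and put
$$\phi(x,y)=f(x,y)+\frac a2\|x-\bar x\|^2-\frac b2\|y-\bar y\|^2.$$

**Lemma 12.** *Fix $y$, let $x^\sharp$ minimize $\phi(\cdot,y)$, and let $G^\sharp=\|\nabla f(x^\sharp,y)\|$. The $x$-update of Alt returns $x$ with*
$$\phi(x,y)-\phi(x^\sharp,y)\lesssim\frac{(\alpha G^\sharp)^2}a,\qquad a\|x-x^\sharp\|\lesssim\alpha G^\sharp,$$
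$$\|\nabla_x\phi(x,y)\|\lesssim\alpha\Big(1+\frac{L_x}a\Big)^{1/4}G^\sharp\lesssim\sigma G^\sharp.$$
*The same holds for the $y$-update, with $-\phi,b,L_y$ in place of $\phi,a,L_x$.*

*Proof.* Let $\varphi=\phi(\cdot,y)$ and $\beta=6(L_x+a)$, so that $a=\beta\tau^2$. At a point $p$, put $g=\nabla\varphi(p)$ and $e=v-g$. Smoothness gives $\varphi(x)\le\varphi(p)-\frac3\beta(\|g\|^2-\|e\|^2)$. By convexity, (11) holds with $E=3\|e\|^2/\beta$.

Monotonicity of $\nabla_xf(\cdot,y)$ gives $\|\nabla_xf(p,y)-\nabla_xf(x^\sharp,y)\|\le\|g\|$. Hence
$$\|e\|\le\alpha\big(G^\sharp+\|g\|+L_{xy}\|p-x^\sharp\|\big).$$
Here $\alpha L_{xy}\le\sigma^2a$ by (9), and
$$a\|p-x^\sharp\|\le\sqrt{2a\delta(x)}+6\tau^2(\|g\|+\|e\|).$$
Also $\alpha^2\lesssim\sigma^2\tau$ by (10). After absorbing $\|e\|$, we obtain
$$\|e\|^2\lesssim(\alpha G^\sharp)^2+\sigma^2\tau\|g\|^2+\sigma^2a\,\delta(x).\tag{13}$$
The left side of (12) is at most $9\|e\|^2/(\beta\tau)$. So (12) holds with $\Delta=C\tau(\alpha G^\sharp)^2/a$.

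Since $a\|\bar x-x^\sharp\|\le G^\sharp$, the initial gap is at most $\kappa_x(G^\sharp)^2/a\le\alpha^{-4}(G^\sharp)^2/a$. Lemma 11 now gives $\delta(x)\lesssim(\alpha G^\sharp)^2/a$ and $\|v\|^2\lesssim(\alpha G^\sharp)^2/\tau$. By (13) and $\|g\|\le\|v\|+\|e\|$, the last bound also holds for $\|g\|^2$.

Finally, $\|\nabla\varphi(x)\|\le\|g\|+\|v\|$, and the distance bound follows from strong convexity. The proof for $y$ is identical, since $\alpha L_{xy}\le\sigma^2b$ and $b\ge\mu_y$. ∎

**Lemma 13.** *Let $(x,y)=\mathrm{Alt}(\bar x,\bar y)$ and $G=\|\nabla f(x,y)\|$. Then*
$$\max_{y'}\phi(x,y')-\phi(x,y)\lesssim\frac{\alpha^2G^2}b,\qquad\|\nabla_y\phi(x,y)\|\lesssim\sigma G,$$
$$\|\nabla_x\phi(x,y)\|^2\lesssim\alpha^2\Big(\sqrt{1+\tfrac{L_x}a}+\frac ab\Big)G^2.$$

*Proof.* Let $(\hat x,\hat y)$ be the saddle point of $\phi$, and let $\hat G=\|\nabla f(\hat x,\hat y)\|$. For any point put
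$$X=a\|x-\hat x\|,\qquad Y=\sqrt{ab}\,\|y-\hat y\|,\qquad Z=X+Y+\|\nabla_y\phi(x,y)\|.$$
By (9), $L_{xy}\|x-\hat x\|\le\sigma X$ and $L_{xy}\|y-\hat y\|=\sigma Y$. Moreover,
$$\|\nabla f(x,y)-\nabla f(\hat x,\hat y)\|\le\|\nabla\phi(x,y)\|+X+Y.\tag{14}$$

Consider one sweep $(x,y)\to(x',y)\to(x',y')$, and let $H=\hat G+Z$. The exact response $x^\sharp$ to $y$ satisfies $X^\sharp\le\sigma Y$ and $\|\nabla\phi(x^\sharp,y)\|\le Z+\sigma(X+X^\sharp)$. So $G^\sharp\lesssim H$ by (14), and Lemma 12 gives
$$X'\le\sigma Y+C\alpha H,\qquad\|\nabla_x\phi(x',y)\|\lesssim\alpha(1+L_x/a)^{1/4}H\lesssim\sigma H.$$
The exact response $y^\sharp$ to $x'$ satisfies $Y^\sharp\le\sigma X'$ and $\|\nabla\phi(x',y^\sharp)\|\le\|\nabla_x\phi(x',y)\|+\sigma(Y+Y^\sharp)$. So again $G^\sharp\lesssim H$, and
$$Y'\le\sigma^2Y+C\alpha\sqrt{a/b}\,H,\qquad\|\nabla_y\phi(x',y')\|\lesssim\sigma H,\qquad\phi(x',y^\sharp)-\phi(x',y')\lesssim\frac{\alpha^2H^2}b.$$
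In particular, $Z'\le C\sigma(\hat G+Z)$.

At the start, $X\le\hat G$, $Y\le\sqrt{a/b}\,\hat G$ and $\|\nabla_y\phi\|\le(\kappa_y+2)\hat G$. Thus $Z\le\alpha^{-5}\hat G$. After $\lceil6\ln\frac1\alpha\rceil$ sweeps, and from then on, $Z\lesssim\sigma\hat G$ and $H\lesssim\hat G$. After $\lceil\ln\frac1\alpha\rceil$ more sweeps, and from then on, $Y\lesssim\alpha\sqrt{a/b}\,\hat G$.

In the last sweep,
$$\|\nabla_x\phi(x',y')\|\le\|\nabla_x\phi(x',y)\|+\sigma(Y+Y').$$
This proves the three bounds with $\hat G$ in place of $G$. At the output, the right side of (14) is at most $C\sigma\hat G$, so $\hat G\le2G$. ∎

### B.3 The procedure Inner and the main loop

Let
$$\Psi(y)=\min_xf(x,y),\qquad\Theta(\bar y)=\max_y\Big\{\Psi(y)-\frac b2\|y-\bar y\|^2\Big\}.$$
The function $-\Theta$ is a Moreau envelope of $-\Psi$. It is therefore $b$-smooth and $\frac{\mu_y}2$-strongly convex, with minimizer $y^*$.

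Fix $\bar y$. Put $\bar f(x,y)=f(x,y)-\frac b2\|y-\bar y\|^2$ and $\Phi(x)=\max_y\bar f(x,y)$. Let $(x_\circ,y_\circ)$ be the saddle point of $\bar f$. Then $\min\Phi=\Theta(\bar y)$ and $\nabla\Theta(\bar y)=b(y_\circ-\bar y)=\nabla\Psi(y_\circ)$. Write
$$\gamma=\|\nabla\Theta(\bar y)\|,\qquad R=D(x^0,y^0),\qquad\Gamma^2=\gamma^2+\alpha^{20}bR^2.$$
We have $\mu_y\|y_\circ-y^*\|\le\gamma$ and $\mu_x\|x_\circ-x^*\|\le L_{xy}\|y_\circ-y^*\|$. Therefore
$$\mu_x\|x_\circ-x^*\|^2\le\kappa_{xy}^2\gamma^2/\mu_y.\tag{15}$$

**Lemma 14.** *Let $(x,y)=\mathrm{Inner}(\bar y)$ and $q=\nabla_yf(x,y)$. Then*
$$\Phi(x)-\Theta(\bar y)\lesssim\frac{\sigma^2\Gamma^2}b,\qquad\|\nabla f(x,y)\|\lesssim\Gamma,$$
$$\|q-\nabla\Theta(\bar y)\|+\|q-b(y-\bar y)\|\lesssim\sigma\Gamma.$$

*Proof.* We apply Lemma 11 to $\varphi=\Phi$, with $\beta=6a$ and $\tau=\sqrt{\mu_x/(6a)}$. Consider a step $(x,y)=\mathrm{Alt}(p,\bar y)$. Put $g=\nabla_xf(x,y)$, $q=\nabla_yf(x,y)$, $G=\|\nabla f(x,y)\|$ and $r=\nabla_x\phi(x,y)=g+a(x-p)$.

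For every $u$,
$$\Phi(u)\ge\bar f(x,y)+\langle g,u-x\rangle,\qquad\langle g,x-p\rangle\le\frac{\|r\|^2-\|g\|^2}{2a}.$$
So (11) holds with $E=\Phi(x)-\bar f(x,y)+\|r\|^2/(2a)$. By Lemma 13 and $\|v-g\|\le\alpha G$, the left side of (12) is at most $C\omega G^2$, where
$$\omega=\alpha^2\Big(\frac1b+\frac{\sqrt{1+L_x/a}}a+\frac1{\sqrt{a\mu_x}}\Big).$$
From (9) and (10),
$$a\omega\lesssim\sigma^2,\qquad\frac{b\omega}\tau\lesssim\alpha^2\Big(\sqrt{\frac a{\mu_x}}+\sqrt{\kappa_x}+\frac b{\mu_x}\Big)\lesssim\sigma^2.\tag{16}$$

Next we bound $G$. Let $y^\sharp$ maximize $\bar f(x,\cdot)$. Lemma 13 gives $b\|y-y^\sharp\|\lesssim\alpha G$ and $\|q-b(y-\bar y)\|\lesssim\sigma G$. Strong concavity gives
$$\frac b2\|y^\sharp-y_\circ\|^2\le\Phi(x)-\bar f(x,y_\circ)\le\delta(x).$$
Hence
$$\|q-\nabla\Theta(\bar y)\|^2\lesssim\sigma^2G^2+b\,\delta(x),\qquad G^2\lesssim\|g\|^2+b\,\delta(x)+\gamma^2,\tag{17}$$
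where the second bound follows from the first by absorption. By (16) and (17), condition (12) holds with $\Delta=C\omega\gamma^2$.

The function $\Phi$ is $(L_x+L_{xy}^2/b)$-smooth. So (15), (9) and (10) give
$$a\,\delta(x^0)\le a(\kappa_x+\kappa_{xy}^2)\big(R^2+\kappa_{xy}^2\gamma^2/\mu_y\big)\lesssim\alpha^{-6}bR^2+\alpha^{-14}\gamma^2\le\alpha^{-26}\Gamma^2.$$
By Lemma 11 and (16), the selected step satisfies $b\,\delta(x)+\|v\|^2\lesssim\sigma^2\Gamma^2$. Since $\|g\|\le\|v\|+\alpha G$, (17) yields $G\lesssim\Gamma$. The bounds on $q$ then follow from (17) and Lemma 13. ∎

*Proof of Theorem 5.* We apply Lemma 11 to $\varphi=-\Theta$, with $\beta=12b$ and $\tau=\sqrt{\mu_y/(24b)}$. At a point $p$, use Lemma 14 with $\bar y=p$, and let $\tilde q=\widetilde\nabla_yf(x,y)$. Then $\|\tilde q-q\|\lesssim\alpha\Gamma$.

For all $y'$ we have $\Psi(y')\le f(x,y)+\langle q,y'-y\rangle$. Subtract $\frac b2\|y'-u\|^2$ and maximize over $y'$. This gives
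$$\Theta(u)\le\bar f(x,y)+\langle q,u-p\rangle+\frac{\|q-b(y-p)\|^2}{2b}\le\Theta(p)+\langle q,u-p\rangle+\frac{C\sigma^2\Gamma^2}b.$$
By smoothness, the new point $p+\tilde q/b$ satisfies
$$\Theta(p+\tilde q/b)\ge\Theta(p)+\frac{\gamma^2-\|\tilde q-\nabla\Theta(p)\|^2}{2b}\ge\Theta(p)+\frac{\|q\|^2}{4b}-\frac{C\sigma^2\Gamma^2}b.$$
So (11) holds with $g=-q$ and $E=C\sigma^2\Gamma^2/b$.

By (10), $\alpha^2/\tau\lesssim\sigma^2$, so the left side of (12) is at most $C\sigma^2\Gamma^2/b$. From $\gamma\le\|q\|+C\sigma\Gamma$ we get $\Gamma^2\lesssim\|q\|^2+\alpha^{20}bR^2$. Thus (12) holds with $\Delta=\alpha^{20}R^2$.

The initial gap is at most $\frac b2\|y^0-y^*\|^2\le\alpha^{-4}R^2$. Lemma 11 gives
$$\mu_y\|y^+-y^*\|^2\lesssim\alpha^{18}R^2.$$
At $\bar y=y^+$ we have $\gamma\le b\|y^+-y^*\|$, so $\Gamma^2/b\lesssim\alpha^{14}R^2$. Lemma 14 gives $\mu_x\|x^+-x_\circ\|^2\lesssim\alpha^{14}R^2$, and (15) gives $\mu_x\|x_\circ-x^*\|^2\lesssim\alpha^6R^2$. Hence
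$$D(x^+,y^+)\le C\alpha^3R\le\alpha R,$$
and $\lceil\ln\frac1\varepsilon/\ln\frac1\alpha\rceil$ stages suffice.

The number of calls in one stage is of order
$$\sqrt{\frac b{\mu_y}}\sqrt{\frac a{\mu_x}}\sqrt{1+\frac{L_x}a+\frac{L_y}b}\;\ln^4\frac1\alpha=\sqrt{\frac{ab+L_xb+L_ya}{\mu_x\mu_y}}\;\ln^4\frac1\alpha.$$
With $\sigma$ now fixed, (3) gives $ab=O(L_{xy}^2)$ and
$$L_xb=O\big(\alpha L_xL_{xy}+L_x\mu_y+L_{xy}\sqrt{L_xL_y}\big),\qquad L_ya=O\big(L_y\mu_x+L_{xy}\sqrt{L_xL_y}\big).$$
The square root is therefore $O(N_0+N_1+N_\alpha^x)$. ∎

## Appendix C. Missing Proofs for Section 4

*Proof of Theorem 6.* Let $\ell=\sqrt{L^2-\mu^2}$ and
$$f(x,y)=\tfrac\mu2\|x\|^2+\ell\langle x,y\rangle-\tfrac\mu2\|y\|^2,\qquad x,y\in\mathbb R^2.$$
This is the example of [1] with two-dimensional blocks. It belongs to the class, $z^*=0$, and $\|\nabla f(z)\|=L\|z\|$.

Identify $\mathbb R^2$ with $\mathbb C$. The roots of $\zeta^2+i\eta\ell\zeta-1=0$ have product $-1$, so we can choose one with $|\zeta|\ge1$. Put $x^k=\zeta^{2k}$ and $y^k=i\zeta^{2k+1}$. Substitution gives
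$$x^{k+1}=x^k-\eta\ell y^k,\qquad y^{k+1}=y^k+\eta\ell x^{k+1},\qquad1\le|x^k|\le|y^k|\le|x^{k+1}|.$$

Let the oracle err by $(-\mu x^k,0)$ at $(x^k,y^k)$ and by $(0,\mu y^k)$ at $(x^{k+1},y^k)$, and let it be exact elsewhere. The two families of points are disjoint, because their ratios $y/x$ are $i\zeta$ and $i/\zeta$, and $\zeta^2\ne1$.

At each such point $z$, the error has norm $\mu$ times the norm of the smaller block. This is at most $\mu\|z\|/\sqrt2\le\alpha\|\nabla f(z)\|$, so Assumption 2 holds. The sequence $(x^k,y^k)$ is the run of Inexact Alt-GDA with this oracle, and it does not tend to $0$. ∎
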